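# Gaussian Denoising Determines the Cost of Private Equality Constraints up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differentially private ADMMs protect the losses of an equality constrained learning problem and treat its constraints as public. We study the problem in which the constraints are private too. Each of $n$ records contributes a convex Lipschitz loss and bounded constraint coefficients. Only the model is released, and it lies in a known compact convex subset $K$ of the unit ball. Error is measured by the objective gap plus a multiple of the constraint violation. Under $\rho$-concentrated differential privacy with $\rho\le1$, and with at least as many constraints as model coordinates, we determine the minimax error for every such $K$ up to a factor $\log^{3/4}(e+n\sqrt\rho)$. It is the minimax error of denoising a point of $K$ in Gaussian noise of level $1/(n\sqrt\rho)$. The upper bound does not depend on the number of constraints or of bounded auxiliary variables, and it extends to Lipschitz convex-concave problems. It is attained by one exact sample from a log-concave density; we do not bound the running time. For all ellipsoids the bounds agree up to constants. On the ellipsoid associated with Laplacian smoothing, private constraints can change the optimal rate from $O(1/n)$ to $\Theta(n^{-2/3})$.**

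***Index Terms*—Differential privacy, equality constraints, Laplacian smoothing, Gaussian denoising, minimax lower bounds.**

## I. Introduction

Many structured learning tasks take the form

$$\min_{x\in K,\ y\in\mathbb R^{d_2}}\big\{f(x)+r(y),\ \text{ s.t. }\ Ax+By=c\big\},\tag{1}$$

where $K\subset\mathbb R^{d}$ is a convex set of models, $f=\frac1n\sum_i f_i$ is an empirical loss, $r$ is a regularizer, and there are $d_3$ constraints. Liu *et al.* [1] proposed differentially private stochastic ADMMs for Problem (1). Following Wang *et al.* [2], they denoise the perturbed gradients with a Laplacian filter. Their utility bounds replace the dimension $d$ in the worst-case rate of [3] by an effective dimension $\tau d$. More generally, the geometry of $K$ is known to reduce the cost of private empirical risk minimization (ERM) through Gaussian widths [4].

These results take $A,B,c$ to be public. However, constraints are often computed from the records. Examples include empirical moment conditions, fairness constraints that set an empirical covariance to zero, and feature graphs with empirical edge weights. The graph in the experiments of [1] is itself estimated from data.

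We therefore let record $i$ consist of $(f_i,A_i,B_i,c_i)$, and let $f,A,B,c$ be the averages over the dataset $\mathcal D$. This model covers weights that are averages, but not discontinuous graph selection rules. For a fixed penalty $\zeta>0$, a released model $x$ is judged by

$$F_{\mathcal D}(x)=f(x)+\min_y\big\{r(y)+\zeta\|Ax+By-c\|\big\}.\tag{2}$$

### A. Motivations and Our Contributions

We ask what accuracy is possible when all the data of Problem (1) are private, and how much denoising can then help. Let $Z$ be a standard Gaussian vector and put

$$\sigma=\frac1{n\sqrt\rho},\qquad \mathfrak d(K,\sigma)=\inf_{g}\ \sup_{x\in K}\big(\mathbb E\|g(x+\sigma Z)-x\|^2\big)^{1/2},\tag{3}$$

where the infimum is over all estimators $g$. Let $\mathcal E(K)$ be the minimax expected excess of (2) under $\rho$-zero-concentrated differential privacy (zCDP). Suppose that the variables lie in unit balls and the records are bounded by $L$ (Assumption 1 below). We prove

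$$c_1L\,\mathfrak d(K,\sigma)\ \le\ \mathcal E(K)\ \le\ CL\,\mathfrak d(K,\sigma)\log^{3/4}(e+1/\sigma)\tag{4}$$

with universal constants $c_1,C>0$. The lower bound requires $\rho\le1$ and $d_3\ge d$. The upper bound holds for all $n,\rho,d,d_2,d_3$.

**TABLE I.** Error bounds for $L=1$, omitting the trivial bound $O(1)$. Earlier results are expressed through $\sigma$. The ellipsoid $K_\nu$ is defined in Section II-D, and here $1\le\nu\le d^2$. Our lower bounds assume $\rho\le1$ and $d_3\ge d$.

| Method | Private data | Domain | Error |
|---|---|---|---|
| Laplacian smoothing [1], [2] | $f$ | $K_\nu$ | $O(\sigma\sqrt{\tau d})$ |
| Saddle-point solvers [7], [8] (privacy term) | all | ball | $\widetilde O(\sigma\sqrt{d+d_2+d_3})$ |
| Exponential mechanism [3], [11] | all | ball | $O(\sigma d)$ |
| This paper | all | ball | $\Theta(\sigma\sqrt d)$ |
| This paper | all | $K_\nu$ | $\Theta(\min\{\sigma\sqrt d,(\tau d\sigma^2)^{1/3}\})$ |
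| This paper | all | any convex $K$ | $\widetilde\Theta(\mathfrak d(K,\sigma))$ |

Our contributions are as follows.

- We give a mechanism that samples from a smoothed value function and then denoises the sample by projection. Its error is controlled by the local Gaussian widths of any convex set close to $K$ (Theorems 1 and 2). It needs neither smoothness nor strong convexity of the losses.
- We show that for every $K$, a suitable choice of this set attains the minimax denoising error up to the logarithmic factor in (4) (Theorem 3). The worst-case error of any *linear* denoiser is attained up to a constant (Corollary 1).
- We prove the lower bound in (4) for all zCDP algorithms, even when only $c$ is private (Theorem 4).
- We obtain rates up to constants for all ellipsoids and, in a range of noise levels, for fused Lasso balls of bounded-degree graphs (Section V). These rates show that private constraints can be polynomially more expensive than private losses.

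## II. Preliminaries and Related Work

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbb B(x,t)$ for a closed ball. The projection onto a compact convex set $S$ is $\Pi_S$, and $h(S,K)$ is the Hausdorff distance. A set is *$t$-separated* if its points are at mutual distance at least $t$. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants.

The Gaussian width and the local width of $S$ are

$$w(S)=\mathbb E\sup_{x\in S}\langle Z,x\rangle,\qquad w_S(t)=\sup_{x\in S}w\big(S\cap\mathbb B(x,t)\big).$$

By convexity, $w_S(at)\le a\,w_S(t)$ for $a\ge1$.

*Assumption 1:* The set $K$ is a nonempty compact convex subset of the unit ball. The function $r$ is closed, proper and convex, with domain in the unit ball. Both are public. Every $f_i$ is convex on $\mathbb R^d$, and

$$\operatorname{Lip}(f_i)+2\zeta\big(\|A_i\|_2+\|B_i\|_2+\|c_i\|\big)\le L.$$

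Other radii are handled by rescaling. Define

$$\varphi_i(x,y,\lambda)=f_i(x)+\zeta\langle\lambda,A_ix+B_iy-c_i\rangle,\qquad \Phi_{\mathcal D}=r(y)+\frac1n\sum_{i=1}^n\varphi_i .$$

Then $F_{\mathcal D}(x)=\min_y\max_{\|\lambda\|\le1}\Phi_{\mathcal D}(x,y,\lambda)$, and the records have the following property.

**(S)** *Each $\varphi_i$ is convex in $(x,y)$, concave in $\lambda$, and $L$-Lipschitz on the product of the three unit balls.*

In particular, $F_{\mathcal D}$ is convex and $L$-Lipschitz on the unit ball. Our upper bounds use no other property of the records, so they apply to every saddle-point problem that satisfies (S).

### B. Differential Privacy

*Definition 1 (zCDP [12]):* A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le\rho\alpha$ for all $\alpha>1$ and all datasets that differ in one record. Here $D_\alpha$ is the Rényi divergence.

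*Lemma 1 ([12]):* Post-processing preserves $\rho$-zCDP. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. On datasets that differ in $q$ records, its output laws satisfy $D_\alpha\le q^2\rho\alpha$.

Thus, for $\epsilon\le1$ and $\delta\le1/2$, our upper bounds hold under $(\epsilon,\delta)$-DP with $\sigma\asymp\sqrt{\log(1/\delta)}/(n\epsilon)$. Our lower bounds concern zCDP.

### C. Optimization With Private Constraints

Hsu *et al.* [5] studied linear programs under several models of private coefficients. Muñoz Medina *et al.* [6] studied inequalities with private right-hand sides, which can be tightened to preserve feasibility. Private saddle-point solvers [7], [8] apply to $\Phi_{\mathcal D}$, but they release all the variables and pay for their total dimension.

The closest mechanisms to ours are those of Gopi, Lee and Liu [9] and of Lowy and Liu [10]. The first samples from a regularized Gibbs distribution, and it requires neighboring objectives to differ by a function with a small Lipschitz constant. This fails for (2), already for $\|x-c\|$. Smoothing the norm at scale $\theta$ makes that constant $O(1/(n\theta))$, which yields only the error $\theta+\sigma\sqrt d/\theta$.

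Lowy and Liu apply the same mechanism to bilevel problems. Their $\sqrt d$ rate is free of the inner dimension, but it assumes a smooth and strongly convex inner problem and depends on its conditioning. To our knowledge, the optimal error with private constraints has not been characterized for general domains.

### D. Laplacian Smoothing and Gaussian Denoising

Let $Q_\nu$ be the identity plus $\nu$ times the Laplacian of the $d$-cycle. Its eigenvalues are $1+4\nu\sin^2(\pi j/d)$ for $0\le j<d$. Laplacian smoothing multiplies gradients by $Q_\nu^{-1}$, and $\tau=\operatorname{tr}(Q_\nu^{-1})/d$. Its analysis measures the distance to the solution in the $Q_\nu$-norm, so the corresponding model class is

$$K_\nu=\{x:\ x^TQ_\nu x\le1\}.$$

Linear denoisers are minimax up to a constant on ellipsoids [14]. For general convex sets they can be far from optimal, and so can projection onto $K$ [15]. The general answer is given by local entropy.

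Fix a sufficiently large universal constant $c_0\ge e^{16}$. Let $M(t)$ be the largest size of a $(t/c_0)$-separated subset of $K\cap\mathbb B(x,t)$, maximized over $x\in K$. Put

$$\varepsilon_*=\min\Big\{\operatorname{diam}K,\ \sup\{t\ge0:\ t^2\le\sigma^2\log M(t)\}\Big\}.$$

*Lemma 2 (Neykov [13, Lemma 2.8 and Theorem 2.11]):* The function $M$ is nonincreasing on $(0,\infty)$, and $\mathfrak d(K,\sigma)\asymp\varepsilon_*$.

Points on a segment show that $M(t)\ge c_0$ for $0<t\le\operatorname{diam}K$. Hence

$$\varepsilon_*\ge\min\{\sigma,\operatorname{diam}K\}.\tag{5}$$

We also use three classical inequalities.

*Lemma 3:*

(a) (Prékopa–Leindler, see [22].) If nonnegative measurable functions satisfy $p(\frac{u+u'}2)\ge\sqrt{p_1(u)p_2(u')}$ for all $u,u'$, then $(\int p)^2\ge\int p_1\int p_2$.

(b) (The Wills functional bound [16], [17].) For every compact convex $S\subset\mathbb R^d$,

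$$\int e^{-\operatorname{dist}(u,S)^2/(2\sigma^2)}\,du\le(2\pi\sigma^2)^{d/2}e^{w(S)/\sigma}.$$

(c) (Sudakov, see [22].) A finite $t$-separated set $T$ satisfies $t\sqrt{\log|T|}\le Cw(T)$.

## III. Differentially Private Envelope Sampling With Denoising

In this section we define the mechanism, establish three properties of its potential, and prove that it is private.

### A. The Mechanism

The mechanism has two public parameters: a nonempty compact convex subset $S$ of the unit ball, which stands in for $K$, and a resolution $\theta>0$. Put

$$\beta=\frac{\theta}{L\sigma^2},\qquad\kappa=\frac{8\theta^2}{\sigma^2}.$$

For $u\in\mathbb R^d$, define

$$H_{\mathcal D}(u;x,y,\lambda)=\beta\,\Phi_{\mathcal D}(x,y,\lambda)+\frac\kappa2\big(\|x\|^2+\|y\|^2-\|\lambda\|^2\big)+\frac{\|u-x\|^2}{2\sigma^2},$$

$$U_{\mathcal D}(u)=\min_{x\in S,\,y}\ \max_{\|\lambda\|\le1}H_{\mathcal D}(u;x,y,\lambda).\tag{6}$$

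Thus $U_{\mathcal D}$ is a Moreau envelope of a regularized version of (2). It is continuous and grows quadratically, so $e^{-U_{\mathcal D}}$ is integrable.

**Algorithm 1** Envelope Sampling With Denoising

**Input:** the dataset $\mathcal D$, the budget $\rho$, the set $S$ and the resolution $\theta$.

1. Draw $u$ from the distribution $\pi_{\mathcal D}$ with density proportional to $e^{-U_{\mathcal D}(u)}$.
2. Denoise it: $\bar x=\Pi_S(u)$.

**Output:** $\hat x=\Pi_K(\bar x)$.

The variables $x,y,\lambda$ in (6) are optimized rather than sampled. This is why $d_2$ and $d_3$ do not enter the error.

### B. Key Properties

Write $\omega=(x,y)$. The function $H_{\mathcal D}(u;\cdot)$ is $\kappa$-strongly convex in $\omega$ and $\kappa$-strongly concave in $\lambda$. It therefore has a unique saddle point $z(u)=(\omega(u),\lambda(u))$. We drop the subscript $\mathcal D$ when it is clear.

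The first property says that the saddle point can move only where $U$ is curved.

*Property 1:* For all $u,u'$, with $\bar u=(u+u')/2$,

$$U(u)+U(u')-2U(\bar u)\ge\frac\kappa4\|z(u)-z(u')\|^2 .$$

*Proof:* Let $z(u)=(\omega,\lambda)$, $z(u')=(\omega',\lambda')$ and $\lambda_0=\lambda(\bar u)$. Strong concavity gives

$$U(u)\ge H(u;\omega,\lambda_0)+\tfrac\kappa2\|\lambda-\lambda_0\|^2,\qquad U(u')\ge H(u';\omega',\lambda_0)+\tfrac\kappa2\|\lambda'-\lambda_0\|^2 .$$

The two quadratic terms sum to at least $\frac\kappa4\|\lambda-\lambda'\|^2$. The function $H(u;\omega,\lambda_0)-\frac\kappa2\|\omega\|^2$ is jointly convex in $(u,\omega)$, so

$$H(u;\omega,\lambda_0)+H(u';\omega',\lambda_0)\ge2H\big(\bar u;\tfrac{\omega+\omega'}2,\lambda_0\big)+\tfrac\kappa4\|\omega-\omega'\|^2 .$$

Finally, $H(\bar u;\cdot,\lambda_0)\ge U(\bar u)$ by the saddle property. □

In particular, $U$ is convex and $z$ is continuous.

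Now let $\mathcal D'$ be a neighbor of $\mathcal D$. By (S), we have $H_{\mathcal D'}=H_{\mathcal D}+g(\omega,\lambda)$, where $g$ is $a$-Lipschitz with $a=2\beta L/n$. Our parameters give

$$a^2/\kappa=\rho/2.\tag{7}$$

Put $G(u)=g(z(u))$, where $z$ is the saddle point for $\mathcal D$. This function is bounded and continuous.

*Property 2:* For all $u$, $\ |U_{\mathcal D'}(u)-U_{\mathcal D}(u)-G(u)|\le\rho/4$.

*Proof:* Let $z(u)=(\omega,\lambda)$. Fixing $\omega$ and using strong concavity,

$$U_{\mathcal D'}(u)\le\max_{\lambda'}\big[H_{\mathcal D}(u;\omega,\lambda')+g(\omega,\lambda')\big]\le U_{\mathcal D}(u)+G(u)+\max_{t\ge0}\big(at-\tfrac\kappa2t^2\big).$$

The last maximum is $a^2/(2\kappa)=\rho/4$. Fixing $\lambda$ and using strong convexity gives the reverse bound in the same way. □

The function $G$ need not have a small Lipschitz constant, but Property 1 forces it to concentrate. We use the Prékopa–Leindler argument of Maurey [19] and of Bobkov and Ledoux [20].

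*Property 3:* For $u\sim\pi_{\mathcal D}$ and all $t\in\mathbb R$, $\ \mathbb Ee^{t(G-\mathbb EG)}\le e^{\rho t^2/2}$.

*Proof:* Let $p_1=e^{-U+tG}$ and $p_2=e^{-U-tG}$. With $b=\|z(u)-z(u')\|$, Property 1 gives

$$\sqrt{p_1(u)p_2(u')}\le\exp\Big(-U(\bar u)-\frac{\kappa b^2}8+\frac{|t|ab}2\Big)\le\exp\Big(-U(\bar u)+\frac{t^2a^2}{2\kappa}\Big).$$

By Lemma 3(a) and (7), $\mathbb Ee^{tG}\,\mathbb Ee^{-tG}\le e^{\rho t^2/2}$. The claim follows from Jensen's inequality $\mathbb Ee^{-tG}\ge e^{-t\mathbb EG}$. □

### C. Privacy Analysis

*Theorem 1 (Privacy Guarantee):* Under Assumption 1, Algorithm 1 is $\rho$-zCDP for every choice of $S$ and $\theta$.

*Proof:* Let $W=U_{\mathcal D'}-U_{\mathcal D}$, and take expectations under $\pi_{\mathcal D}$. Then $d\pi_{\mathcal D}/d\pi_{\mathcal D'}=e^W\,\mathbb Ee^{-W}$. By Properties 2 and 3,

$$\begin{aligned}D_\alpha(\pi_{\mathcal D}\|\pi_{\mathcal D'})&=\log\mathbb Ee^{-W}+\frac1{\alpha-1}\log\mathbb Ee^{(\alpha-1)W}\\&\le\Big(-\mathbb EG+\frac\rho2+\frac\rho4\Big)+\Big(\mathbb EG+\frac{(\alpha-1)\rho}2+\frac\rho4\Big)=\frac{(\alpha+1)\rho}2\le\alpha\rho .\end{aligned}$$

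The two projections are post-processing. □

## IV. Theoretical Guarantees

Our criterion is the minimax excess

$$\mathcal E(K)=\inf_{\mathcal M}\ \sup_{\mathcal D}\Big(\mathbb EF_{\mathcal D}(\mathcal M(\mathcal D))-\min_KF_{\mathcal D}\Big).$$

Here $\mathcal M$ ranges over $K$-valued $\rho$-zCDP mechanisms, and $\mathcal D$ ranges over datasets of size $n$ that satisfy Assumption 1. The quantities $r,\zeta,d_2,d_3$ are fixed but arbitrary.

This criterion controls both optimality and feasibility. Suppose that Problem (1) has optimal value $v^*$ and a Lagrange multiplier of norm at most $\zeta/2$. Then

$$f(x)+r(y)-v^*\ge-\tfrac\zeta2\|Ax+By-c\|\qquad\text{for all }x\in K\text{ and all }y.$$

Hence $\min_KF_{\mathcal D}=v^*$. If $x$ has excess $\gamma$, the minimizing $y$ in (2) satisfies $|f(x)+r(y)-v^*|\le\gamma$ and $\|Ax+By-c\|\le2\gamma/\zeta$.

*Proof Sketch:* The proof of (4) has three parts.

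- We compare $\pi_{\mathcal D}$ with a Gibbs distribution on a net of $S$. The comparison costs only the local width of $S$.
- We take $S$ to be the convex hull of a net of $K$. Repeated rounding of midpoints bounds its local width by the entropy of $K$.
- For the lower bound, we let a small group of records move the feasible point across a local packing of $K$.

### A. Utility Bounds of Envelope Sampling

The following lemma is the core of the utility analysis. Its splitting of a Wills functional over a cover follows an idea of Mourtada [18].

*Lemma 4:* Under Assumption 1, if $4\sigma w_S(\theta)\le\theta^2$, then $\mathbb EF_{\mathcal D}(\bar x)-\min_SF_{\mathcal D}\le CL\theta$.

*Proof:* Dividing $\Phi_{\mathcal D}$ by $L$, we may assume $L=1$. The claim is trivial if $\operatorname{diam}S<\theta$. Otherwise $S$ contains a segment of length $\theta$, so $w_S(\theta)\ge\theta/\sqrt{2\pi}$ and hence $\theta\ge\sigma$. Thus

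$$k:=\theta^2/\sigma^2=\beta\theta\ge1 .$$

Let $x^*$ minimize $F=F_{\mathcal D}$ on $S$, and put $\Delta=F-F(x^*)$. Define

$$V(u)=\min_{x\in S}\Big\{\beta\Delta(x)+\frac{\|u-x\|^2}{2\sigma^2}\Big\}.$$

The $\kappa$-term of $H$ lies in $[-4k,8k]$, and therefore so does $U-\beta F(x^*)-V$. It follows that

$$\mathbb Ee^{\beta\Delta(\bar x)/2}\le e^{12k}\,\frac{\int e^{\beta\Delta(\Pi_Su)/2-V(u)}\,du}{\int e^{-V(u)}\,du}.\tag{8}$$

Let $T$ be a maximal $\theta$-separated subset of $S$. The sets $S_t=S\cap\mathbb B(t,\theta)$, $t\in T$, cover $S$. Put $N=(2\pi\sigma^2)^{d/2}$.

• **Numerator:** Fix $u$, let $x_u$ attain $V(u)$, and let $\bar x=\Pi_Su$. The projection satisfies

$$\|u-x_u\|^2\ge\|u-\bar x\|^2+\|x_u-\bar x\|^2 .$$

Comparing $x_u$ with $\bar x$ in the definition of $V$ gives $\|x_u-\bar x\|^2/(2\sigma^2)\le\beta\|x_u-\bar x\|$. Hence $\|x_u-\bar x\|\le2\theta$. Choose $t\in T$ with $x_u\in S_t$. Since $\Delta$ is 1-Lipschitz,

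$$\frac{\beta\Delta(\bar x)}2-V(u)\le k-\frac{\beta\Delta(x_u)}2-\frac{\|u-x_u\|^2}{2\sigma^2}\le\frac{3k}2-\frac{\beta\Delta(t)}2-\frac{\operatorname{dist}(u,S_t)^2}{2\sigma^2}.$$

We have $w(S_t)/\sigma\le k/4$ by hypothesis. Summing over $t$ and applying Lemma 3(b),

$$\int e^{\beta\Delta(\Pi_Su)/2-V(u)}\,du\le Ne^{2k}\sum_{t\in T}e^{-\beta\Delta(t)/2}.\tag{9}$$

• **Denominator:** Fix $t\in T$. Suppose that another point $t'\in T$ is at least as close to $t+\sigma Z$ as $t$ is. Then $2\sigma\langle Z,t'-t\rangle\ge\|t'-t\|^2$. The point at distance $\theta$ from $t$ on the segment $[t,t']$ lies in $S_t$, so

$$\sup_{x\in S_t}\langle Z,x-t\rangle\ge\frac{\theta^2}{2\sigma}.$$

This supremum is nonnegative and has mean at most $\theta^2/(4\sigma)$. By Markov's inequality, $t+\sigma Z$ lies in the open Voronoi cell of $t$ with probability at least $1/2$. These cells are disjoint, and $V(u)\le\beta\Delta(t)+\|u-t\|^2/(2\sigma^2)$. Therefore

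$$\int e^{-V(u)}\,du\ge\frac N2\sum_{t\in T}e^{-\beta\Delta(t)}.\tag{10}$$

• **Comparison of the sums:** For $t\in T$, choose $\tilde t\in T$ within distance $\theta$ of $(t+x^*)/2$. Convexity gives $\Delta(\tilde t)\le\Delta(t)/2+\theta$.

Two points with the same image under $t\mapsto\tilde t$ are at distance at most $4\theta$. By Lemma 3(c), the logarithm of the size of each fiber is at most

$$C\,w_S(4\theta)^2/\theta^2\le16C\,w_S(\theta)^2/\theta^2\le Ck .$$

Consequently,

$$\sum_{t\in T}e^{-\beta\Delta(t)/2}\le e^{Ck}\sum_{t\in T}e^{-\beta\Delta(t)}.\tag{11}$$

Combining (8)–(11) with $k\ge1$ gives $\mathbb Ee^{\beta\Delta(\bar x)/2}\le e^{Ck}$. Jensen's inequality yields $\mathbb E\Delta(\bar x)\le Ck/\beta=C\theta$. □

*Theorem 2 (Utility Guarantee):* Under Assumption 1, if $4\sigma w_S(\theta)\le\theta^2$, then the output of Algorithm 1 satisfies

$$\mathbb EF_{\mathcal D}(\hat x)-\min_KF_{\mathcal D}\le L\big(2h(S,K)+C\theta\big).$$

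*Proof:* We have $\|\hat x-\bar x\|\le h(S,K)$ and $\min_SF_{\mathcal D}\le\min_KF_{\mathcal D}+Lh(S,K)$. Now apply Lemma 4. □

A first consequence is that the denoising guarantee of any linear filter, including Laplacian smoothing, transfers to Problem (1).

*Corollary 1 (Linear Denoisers):* Under Assumption 1, suppose that a matrix $P$ satisfies $\mathbb E\|P(x+\sigma Z)-x\|^2\le\eta^2$ for all $x\in K$, where $\eta>0$. Then $\mathcal E(K)\le CL\eta$.

*Proof:* The hypothesis says that $\sigma^2\|P\|_F^2+\|(I-P)x\|^2\le\eta^2$ on $K$. Let $E$ be the span of the right singular vectors of $I-P$ whose singular values are below $1/2$. Each such unit vector $v$ has $\|Pv\|>1/2$, so $\dim E\le4\|P\|_F^2\le4\eta^2/\sigma^2$. Moreover, $\operatorname{dist}(x,E)\le2\|(I-P)x\|\le2\eta$ for $x\in K$.

Let $S$ be the orthogonal projection of $K$ onto $E$. Then $h(S,K)\le2\eta$ and $w_S(\theta)\le\theta\sqrt{\dim E}$. Theorems 1 and 2 apply with $\theta=8\eta$. □

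### B. Utility Bounds for Every Convex Domain

The choice $S=K$ can be poor, because details of $K$ far below the target accuracy can have large width. Passing to the convex hull of a net removes them. The next lemma is a variant of the geometric lemma of Milman and Szarek [21]. We give a direct proof based on Maurey's sampling argument.

*Lemma 5:* Let $T\subset K$ be finite, with every point of $K$ within distance $\varepsilon$ of $T$. Let $J\ge0$ be an integer with $2^{J/2}\varepsilon\ge\operatorname{diam}K$. Then $S=\operatorname{conv}T$ satisfies, for all $\theta>0$,

$$w_S(\theta)\le4\big(\theta+(J+1)\varepsilon\big)\sqrt{\log(2|T|)} .$$

*Proof:* For $t,t'\in T$, the midpoint $(t+t')/2$ lies in $K$. Write it as a point of $T$ plus a residual of norm at most $\varepsilon$. Let $R$ be the set of these residuals, so that $|R|\le|T|^2$. By induction on $j$, every average of $2^j$ points of $T$ lies in $T+j\operatorname{conv}R$. Indeed, averaging two points of this set creates just one new residual.

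Fix $x_0\in S$ and $x\in S\cap\mathbb B(x_0,\theta)$. Let $X$ be the average of $2^J$ independent $T$-valued random points with mean $x$. Then $\mathbb EX=x$ and $\mathbb E\|X-x\|\le\varepsilon$. Write $X=t+e$ with $t\in T$ and $e\in J\operatorname{conv}R$. The triangle inequality gives

$$\mathbb E\|t-x_0\|\le\theta+(J+1)\varepsilon .$$

Let $m(Z)$ be the maximum of $0$ and the numbers $\langle Z,t'-x_0\rangle/\|t'-x_0\|$ over $t'\in T\setminus\{x_0\}$. For fixed $Z$, averaging over $X$ gives

$$\langle Z,x-x_0\rangle\le\big(\theta+(J+1)\varepsilon\big)m(Z)+J\max_{v\in R}\langle Z,v\rangle .$$

The right side does not depend on $x$. The usual bound on Gaussian maxima gives $\mathbb Em(Z)\le\sqrt{2\log(2|T|)}$ and $\mathbb E\max_{v\in R}\langle Z,v\rangle\le2\varepsilon\sqrt{\log|T|}$. The claim follows. □

*Theorem 3 (Every Convex Domain):* Under Assumption 1, for all $n,\rho,d,d_2,d_3$,

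$$\mathcal E(K)\le CL\,\mathfrak d(K,\sigma)\log^{3/4}(e+1/\sigma).$$

*Proof:* If $\varepsilon_*=\operatorname{diam}K$, any fixed point of $K$ has excess at most $L\varepsilon_*$, and Lemma 2 finishes the proof.

Otherwise $\varepsilon_*\ge\sigma$ by (5). Put $\varepsilon=2\varepsilon_*$ and $\ell=\log(e+1/\sigma)$. The definition of $\varepsilon_*$ and the monotonicity of $M$ give

$$\log M(t)\le\varepsilon^2/\sigma^2\qquad\text{for all }t\ge\varepsilon .$$

Let $j\ge0$ be the least integer with $2^j\varepsilon\ge\operatorname{diam}K$. Then $j+1\le C\ell$.

For $x\in K$, the set $K\cap\mathbb B(x,t)$ is covered by $M(t)$ balls of radius $t/2$ with centers in $K$. Applying this $j$ times covers $K$ by at most $e^{j\varepsilon^2/\sigma^2}$ such balls of radius $\varepsilon$. Let $T$ be a maximal $\varepsilon$-separated subset of $K$. Each of these balls contains at most $M(\varepsilon)$ points of $T$, so

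$$\log(2|T|)\le C\ell\,\varepsilon^2/\sigma^2 .$$

Take $S=\operatorname{conv}T$. Then $h(S,K)\le\varepsilon$, and Lemma 5 with $J=2j$ gives

$$4\sigma w_S(\theta)\le C\big(\theta\varepsilon\,\ell^{1/2}+\varepsilon^2\ell^{3/2}\big).$$

This is at most $\theta^2$ when $\theta$ is a sufficiently large constant times $\varepsilon\ell^{3/4}$. Theorems 1 and 2 and Lemma 2 complete the proof. □

*Remark 1:* The distribution $\pi_{\mathcal D}$ is log-concave, and evaluating its potential is a noise-free strongly convex problem. Our theorems assume exact sampling. The net in Theorem 3 can be exponentially large, whereas the applications in Section V use explicit sets $S$.

### C. Lower Bounds for All Private Algorithms

The lower bound is a packing argument of the kind used in [12], applied to a local packing.

*Theorem 4 (Lower Bound):* Under Assumption 1, if $\rho\le1$ and $d_3\ge d$, then

$$\mathcal E(K)\ge c_1L\,\mathfrak d(K,\sigma)$$

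for a universal $c_1>0$. This holds even when $f=0$ and only $c$ depends on the data. If $K$ contains a unit vector, it also holds when $f=0$ and only $A$ depends on the data.

*Proof:* We may assume $\varepsilon_*>0$. Put $\varepsilon=\varepsilon_*/5\le2/5$ and $M=M(\varepsilon)$. Since $4\varepsilon<\varepsilon_*$, monotonicity gives $16\varepsilon^2\le\sigma^2\log M$. Also, $\log M\ge\log c_0\ge16$. Choose $x_0\in K$ and $(\varepsilon/c_0)$-separated points $x_1,\dots,x_M\in K\cap\mathbb B(x_0,\varepsilon)$.

Let $q=\lceil n\varepsilon\rceil\le n$ and $s=L/(6\zeta)$. We use $d$ constraints and set any others to zero. All records have $f_i=0$, $A_i=sI$ and $B_i=0$. For $0\le j\le M$, the dataset $\mathcal D_j$ has

$$c_i=s\big(x_0+\tfrac nq(x_j-x_0)\big)\quad(i\le q),\qquad c_i=sx_0\quad(i>q).$$

Since $\|c_i\|\le2s$, Assumption 1 holds. The excess of a point $x$ on $\mathcal D_j$ is $\frac L6\|x-x_j\|$.

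Let $P_j$ be the output law of a $\rho$-zCDP mechanism on $\mathcal D_j$. By Lemma 1,

$$D_2(P_j\|P_0)\le2q^2\rho\le4\varepsilon^2/\sigma^2+4\le\tfrac12\log M .$$

The open balls $O_j$ of radius $\varepsilon/(2c_0)$ around $x_1,\dots,x_M$ are disjoint, so $P_0(O_j)\le1/M$ for some $j$. By the Cauchy–Schwarz inequality,

$$P_j(O_j)\le\big(e^{D_2(P_j\|P_0)}P_0(O_j)\big)^{1/2}\le M^{-1/4}\le\tfrac12 .$$

The expected excess on $\mathcal D_j$ is therefore at least $L\varepsilon/(24c_0)$. Lemma 2 gives the first claim.

Now let $v\in K$ be a unit vector. Replace every $x_j$, including $x_0$, by $(x_j+3v)/4$. Distances shrink by a factor of four, and $\|x_j\|\ge1/2$. Put

$$\Gamma_j=I-\frac{(x_j-x_0)x_j^T}{\|x_j\|^2},\qquad\text{so that}\quad\Gamma_jx_j=x_0,\quad\|\Gamma_j-I\|_2\le\varepsilon/2 .$$

Let all records have $c_i=sx_0$. Let $A_i=s\big(I+\frac nq(\Gamma_j-I)\big)$ for $i\le q$, and $A_i=sI$ otherwise. Assumption 1 holds again, and the excess is $\frac L6\|\Gamma_j(x-x_j)\|\ge\frac L{12}\|x-x_j\|$. The same argument applies with balls of radius $\varepsilon/(8c_0)$. □

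## V. Applications

Throughout this section, Assumption 1 holds, $\rho\le1$ and $d_3\ge d$. The last two conditions are used only in the lower bounds.

### A. Effectiveness of Laplacian Smoothing

*Corollary 2:* If $K$ is a centered ellipsoid with semi-axes $1\ge a_1\ge\dots\ge a_d>0$, then

$$\mathcal E(K)\asymp L\max_{1\le k\le d}\min\{\sigma\sqrt k,\,a_k\}.$$

In particular, the unit ball has $\mathcal E\asymp L\min\{1,\sigma\sqrt d\}$. For $1\le\nu\le d^2$,

$$\mathcal E(K_\nu)\asymp L\min\big\{1,\ \sigma\sqrt d,\ (\tau d\,\sigma^2)^{1/3}\big\}.\tag{12}$$

*Proof:* Denote the maximum by $m$. The set $K$ contains a $k$-dimensional ball of radius $a_k$, so a volume comparison gives $M(t)\ge c_0^k$ for $0<t\le a_k$. Hence $\varepsilon_*\ge m$, and Theorem 4 gives the lower bound.

For the upper bound, let $k$ be the largest index with $a_k\ge\sigma\sqrt k$, or $k=0$ if there is none. Put $a_{d+1}=0$. Then $\sigma\sqrt k\le m$ and $a_{k+1}\le m$. Projection onto the first $k$ axes has mean squared error at most $k\sigma^2+a_{k+1}^2\le2m^2$, so Corollary 1 applies.

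For $K_\nu$, put $b=d/\sqrt\nu\in[1,d]$. The eigenvalues of $Q_\nu$ give $a_k\asymp\min\{1,b/k\}$ and $\tau d=\sum_ka_k^2\asymp b$. The upper bound in (12) follows from $\min\{\sigma\sqrt k,b/k\}\le(b\sigma^2)^{1/3}$. For the lower bound, take $k=1$ if $\sigma\ge1$, and $k=\min\{d,\lfloor(b/\sigma)^{2/3}\rfloor\}$ otherwise. □

*Remark 2:* Suppose instead that only $f$ is private. Run $T$ steps of subgradient descent from $0$, preconditioned by $Q_\nu^{-1}$ and projected in the $Q_\nu$-norm. Gaussian noise of variance $2TL^2\sigma^2$ per coordinate makes this $\rho$-zCDP. The standard bound on its error is $L(1/T+2\tau d\sigma^2)^{1/2}$, which gives the rate $L\sigma\sqrt{\tau d}$ of [1], [2].

By (12), no algorithm retains this rate in general once the constraints are private. For $L=1$, $n\sqrt\rho\ge1$, $\nu=d^2$ and $d\ge(n\sqrt\rho)^{2/3}$, the optimal error is $O((n\sqrt\rho)^{-1})$ with public constraints and $\Theta((n\sqrt\rho)^{-2/3})$ with private ones. Moreover, when $\sigma\sqrt d\le\tau$, restricting the model to $K_\nu$ gains at most a constant factor over the unit ball.

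### B. Graph-Guided Fused Lasso

Let $G$ be a public graph on $d\ge2$ vertices with incidence matrix $E_G$, and put

$$K_G=\{x:\ \|x\|_1+\|E_Gx\|_1\le1\}.$$

*Corollary 3:* For every such graph, $\mathcal E(K_G)\le CL(\sigma^2\log d)^{1/4}$. If $d^{-1/4}\le\sigma\le(\log d)^{-1/2}$, this is optimal up to a factor that depends only on the maximum degree of $G$.

*Proof:* The set $K_G$ lies in the $\ell_1$ ball, so $w_{K_G}(\theta)\le\sqrt{2\log(2d)}$. Theorem 2 with $S=K_G$ gives the upper bound.

For the lower bound, let $b=1/(1+\text{maximum degree})$. Then $K_G$ contains the $\ell_1$ ball of radius $b$. For bounded $d$, the claim follows from (5) and Theorem 4. For large $d$, take $s=\lceil C/(\sigma\sqrt{\log d})\rceil\le\sqrt d$.

The Varshamov–Gilbert bound gives $e^{\Omega(s\log d)}$ supports of size $s$ whose pairwise symmetric differences have size at least $s/2$. Place the value $b/s$ on each support. The resulting vectors lie in $K_G$, have norm $t=b/\sqrt s$, and are $(t/\sqrt2)$-separated. For $C$ large enough, $t^2\le\sigma^2\log M(t)$. Hence $\varepsilon_*\ge t\asymp b(\sigma^2\log d)^{1/4}$, and Theorem 4 applies. □

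## VI. Conclusion and Future Work

We studied equality constrained convex learning in which the losses and the constraints are averages of bounded private records. Under zCDP with $\rho\le1$ and at least $d$ constraints, the minimax error on every compact convex domain in the unit ball equals its Gaussian denoising error, up to a factor $\log^{3/4}(e+n\sqrt\rho)$. The two agree up to constants whenever a linear denoiser is nearly minimax, which includes the model class of Laplacian smoothing.

Three questions remain open. The first is whether the logarithmic factor is necessary for some domain. The second is how the error interpolates between the public and private rates when there are fewer than $d$ constraints. The third is whether an ADMM-type iteration can attain our bounds with low gradient complexity.
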